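# Minimax rates for the asymptotic variance of projected sample covariances: one shock versus two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference on a bilinear form of a large covariance matrix requires the asymptotic variance $\alpha^2$ of its sample version. Steland and von Sachs showed that lag-window estimators of $\alpha^2$ are consistent, uniformly in the dimension, for short-memory linear processes driven by a single shock. We determine how far this can be improved. We assume $\ell_1$-bounded weights, i.i.d. shocks with bounded eighth moments, one coordinate with variance bounded below, and coefficients of order $j^{-3/4-\theta/2}$, $\theta>0$. With one shock, the minimax $L_1$ rate is $n^{-\min(2\theta,1/2)}$ in every dimension, with an extra factor $\sqrt{\log n}$ at $\theta=1/4$. No invertibility is needed. Every lag-window estimator with non-random weights misses this rate by a power of $n$. With a fixed number $q\ge2$ of independent shocks, the minimax rate is, up to logarithms, the slower of the one-shock rate and $n^{-(1+2\theta)/(4+4\theta)}$. A second shock therefore rules out the parametric rate for every $\theta$. The lower bound hides that shock behind a random all-pass filter.

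*Keywords:* All-pass filter, Fourth cumulant, Linear process, Long memory, Long-run variance, Minimax lower bound.

## 1. Introduction

Standard errors for portfolio risks, critical values of CUSUM tests and optimal shrinkage weights all depend on the asymptotic variance $\alpha^2$ of a projected sample covariance. Building on Kouritzin (1995), Steland and von Sachs (2017), cited below as SvS, studied such projections when all coordinates are linear filters of one sequence of shocks. Their Gaussian approximations allow long memory. Their Theorem 4.4 on the estimation of $\alpha^2$ requires summable coefficients and eight moments, and gives consistency without a rate. The approach was extended to many forms by Steland and von Sachs (2018), to change-point models by Steland (2020), to several shocks by Bours and Steland (2021), and to nonlinear series by Mies and Steland (2022).

The difficult part of $\alpha^2$ is its fourth-cumulant term. Smoothing estimators go back to Grenander and Rosenblatt (1957) and Taniguchi (1982). Closest to our problem are Fragkeskou and Paparoditis (2016), who analyze a nonparametric estimator of the innovation cumulant and improve it by pre-whitening. Lii and Rosenblatt (1982) treat non-minimum-phase filters, and Velasco and Lobato (2018) treat parametric, possibly noninvertible ARMA models. Classical lower bounds for spectral density estimation, such as Samarov (1977), do not settle the question, because the squares of a linear process cannot have an arbitrary spectrum. We know of no earlier minimax result for $\alpha^2$ in these models.

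We show that the answer depends on the number of shocks. Suppose the coefficients are $O(j^{-3/4-\theta/2})$, the shocks are i.i.d. with bounded eighth moments, and one coordinate has variance bounded below. The following exponents of $1/n$ then hold in every dimension, logarithms aside.

| Setting | Exponent |
|---|---|
| One shock, minimax | $\min\{2\theta,\ 1/2\}$ |
| Fixed number $q\ge2$ of shocks, minimax | $\min\{2\theta,\ (1+2\theta)/(4+4\theta)\}$ |
| Non-random lag windows, even with one shock | at most $\min\{2\theta/(1+4\theta),\ (1+2\theta)/(4+4\theta)\}$ |

At $\theta=1/2$, the boundary of short memory, the three exponents are $1/2$, $1/3$ and $1/3$. Thus the theorem of SvS can be improved to the parametric rate in their own model, but not by their estimator, and not in the model with two shocks.

The proofs use several known ideas. Our one-shock estimator rests on an integrated form of the fact that the normalized trispectrum of a linear process has constant modulus, see Brillinger (1965). We combine it with the estimation of quadratic functionals as in Bickel and Ritov (1988) and Donoho and Nussbaum (1990). The two-shock lower bound uses the second moment method, see Ingster and Suslina (2003), in a form resembling that for spiked matrices in Perry et al. (2018). That all-pass filters produce dependent white noise is well known, see Breidt et al. (2001).

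Section 2 describes the estimation problem. Section 3 introduces the model and three preparatory lemmas. The estimators and main results are in Section 4, and Section 5 draws some consequences. All proofs are in the appendix.

## 2. Projections and their asymptotic variance

We observe $\mathbf Y_1,\dots,\mathbf Y_n$ from a centered stationary series in $\mathbb R^d$, with no relation between $d$ and $n$. Let $\mathbf v,\mathbf w$ be non-random vectors of $\ell_1$-norm at most one. Put $U_k=\mathbf v'\mathbf Y_k$, $V_k=\mathbf w'\mathbf Y_k$ and $\widehat\Sigma_n=n^{-1}\sum_k\mathbf Y_k\mathbf Y_k'$. The parameter of interest is
$$\alpha^2(\mathbf v,\mathbf w)=\lim_{n\to\infty}n\operatorname{Var}(\mathbf v'\widehat\Sigma_n\mathbf w)=\sum_{h\in\mathbb Z}\operatorname{Cov}(U_0V_0,U_hV_h).$$
With $\gamma_{UV}(h)=EU_0V_h$, it splits as $\alpha^2=A+K$, where
$$A=\sum_h[\gamma_{UU}(h)\gamma_{VV}(h)+\gamma_{UV}(h)\gamma_{VU}(h)],\qquad K=\sum_h\operatorname{cum}(U_0,V_0,U_h,V_h).$$

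The estimator of SvS is a weighted sum of sample autocovariances of the products $U_kV_k$. For any non-random truncation point and weights, it has the form
$$\sum_{k,l=1}^nB_{kl}\,(U_kV_k)(U_lV_l),\qquad \mathbf B\text{ non-random and symmetric},\quad \mathbf B\mathbf 1=0. \tag{2.1}$$
The same is true of the kernel estimators of Andrews (1991) with non-random bandwidth, and of batch means.

## 3. A framework with several shocks

### 3.1. Model and assumptions

Fix $q\ge1$, $\theta>0$ and $M\ge200$, and write
$$\tau=\tfrac34+\tfrac\theta2,\qquad s=2\tau-1=\tfrac12+\theta .$$
Let $\{\epsilon_{k,r}:k\in\mathbb Z\}$, $r=1,\dots,q$, be independent i.i.d. sequences with mean zero, variance one and $E\epsilon_{0,r}^8\le M$. Their laws are unknown, and their fourth cumulants are denoted by $\kappa_r$. The coordinates are
$$Y_k^{(\nu)}=\sum_{r=1}^q\sum_{j\ge0}c^{(\nu)}_{j,r}\,\epsilon_{k-j,r},\qquad \nu=1,\dots,d .$$

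**Assumption (A).** $|c^{(\nu)}_{j,r}|\le M(1+j)^{-\tau}$ for all $j,r,\nu$.

**Assumption (B).** $\operatorname{Var}Y_0^{(1)}\ge1/M$.

Let $\mathcal P_q$ be the class of these laws, so that $\mathcal P_1\subset\mathcal P_2\subset\cdots$. For $q=1$, Assumption (A) is the decay condition of SvS. Their consistency theorem requires $\theta>1/2$. We use (B) only to estimate the innovation cumulant when $q=1$. The minimax risk, for the loss used by SvS, is
$$\mathcal R_n(q,d)=\inf_{\widehat\alpha^2}\ \sup_{P\in\mathcal P_q}\ \sup_{\mathbf v,\mathbf w}\ E_P|\widehat\alpha^2(\mathbf v,\mathbf w)-\alpha^2(\mathbf v,\mathbf w)| .$$

The coefficients $c^{v}_{j,r}$ and $c^{w}_{j,r}$ of $U$ and $V$ again satisfy (A), and
$$K=\sum_{r=1}^q\kappa_r\Big(\sum_jc^v_{j,r}c^w_{j,r}\Big)^2 . \tag{3.1}$$
For $q=1$ this reads $K=\kappa\,\gamma_{UV}(0)^2$, with one number $\kappa$ for the whole panel.

We write $a\ll b$ if $a\le Cb$ with $C$ depending only on $\theta,M,q$, and $a\asymp b$ if $a\ll b\ll a$. Throughout, $n$ exceeds a constant of the same kind. Define
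$$r_n=\Big(\frac1n\sum_{j=1}^nj^{-4\theta}\Big)^{1/2},\qquad u_n=n^{-s/(2s+1)}=n^{-(1+2\theta)/(4+4\theta)} .$$
The order of $r_n$ is $n^{-2\theta}$, $\sqrt{\log n/n}$ or $n^{-1/2}$, according as $\theta<1/4$, $\theta=1/4$ or $\theta>1/4$.

### 3.2. Some preparatory estimates

In this subsection we assume $\theta\le3/10$. A class with larger $\theta$ is contained in the class with $\theta=3/10$, and $r_n$ has the same order for both. Put $g(h)=(1+|h|)^{-s}$. Comparison with integrals gives
$$\sum_{j\ge0}(1+j)^{-\tau}(1+j+|h|)^{-\tau}\ll g(h),\qquad (g*g)(h)\ll(1+|h|)^{-2\theta}. \tag{3.2}$$
In particular, all lag-$h$ covariances of projections are $O(g(h))$, and $\sum g^2<\infty$.

The Wick products $\mathopen{:}Z_S\mathclose{:}$ of random variables $Z_1,\dots,Z_p$ are defined recursively by $\mathopen{:}Z_\emptyset\mathclose{:}=1$ and
$$\prod_{i\in S}Z_i=\sum_{T\subset S}\mathopen{:}Z_T\mathclose{:}\;E\prod_{i\in S\setminus T}Z_i . \tag{3.3}$$
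They are multilinear, are centered for $S\ne\emptyset$, and factorize over independent groups of variables, see Giraitis and Surgailis (1986).

**Lemma 3.1.** *Let $1\le p\le4$, let the $X^i_k$ be square-summable linear combinations of the shocks, and let $\psi$ have finite support in $\mathbb Z^p$. Then*
$$\Big\|\sum_{\mathbf k}\psi(\mathbf k)\mathopen{:}X^1_{k_1}\cdots X^p_{k_p}\mathclose{:}\Big\|_{8/p}^2\ll\sum_{\mathbf k,\mathbf l}\psi(\mathbf k)\psi(\mathbf l)\prod_{i=1}^pE(X^i_{k_i}X^i_{l_i}).$$

Let $N=\lfloor n/8\rfloor$, $I_1=\{N+1,\dots,2N\}$ and $I_2=\{6N+1,\dots,7N\}$. With lags of modulus at most $N$, the first block involves only times in $[1,3N]$ and the second only times in $(5N,8N]$.

Take four projections $X^1,\dots,X^4$ and lags $|h_i|\le N$. Let $\chi$ be the joint cumulant of $(X^1_{k+h_1},\dots,X^4_{k+h_4})$. Let $\widehat\chi^{(\ell)}$ be the joint cumulant of the empirical distribution of these vectors over $k\in I_\ell$. Put
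$$W^{(\ell)}=\frac1N\sum_{k\in I_\ell}\mathopen{:}X^1_{k+h_1}\cdots X^4_{k+h_4}\mathclose{:},$$
where, for $\ell=2$, all shocks dated $3N$ or earlier are deleted from the four linear processes. Thus $W^{(1)}$ and $W^{(2)}$ are independent.

**Lemma 3.2.** *For $\ell=1,2$ we have $\|W^{(\ell)}\|_2\ll N^{-1/2}$ and $\|\widehat\chi^{(\ell)}-\chi-W^{(\ell)}\|_2\ll N^{-\tau}$.*

Finally, let $\widehat\gamma^{(\ell)}_{UV}(h)=N^{-1}\sum_{k\in I_\ell}U_kV_{k+h}$ and
$$\widehat A=\sum_{|h|\le N}\big[\widehat\gamma^{(1)}_{UU}(h)\widehat\gamma^{(2)}_{VV}(h)+\widehat\gamma^{(1)}_{UV}(h)\widehat\gamma^{(2)}_{VU}(h)\big].$$

**Lemma 3.3.** $\|\widehat A-A\|_2\ll r_n$.

## 4. Minimax rates

For any number of shocks, $K$ can be estimated by
$$\widehat K=\sum_{|h|\le N^{1/(2s+1)}}\widehat{\operatorname{cum}}^{(1)}(U_0,V_0,U_h,V_h),$$
where the empirical cumulants are computed on $I_1$.

For $q=1$ one can do better. Write $X=Y^{(1)}$, with coefficients $c_j$ and autocovariances $\gamma$. For $\mathbf h\in\mathbb Z^3$ let
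$$\chi(\mathbf h)=\operatorname{cum}(X_0,X_{h_1},X_{h_2},X_{h_3})=\kappa\sum_jc_jc_{j+h_1}c_{j+h_2}c_{j+h_3},$$
where $c_j=0$ for $j<0$. Squaring and summing gives
$$Q:=\sum_{\mathbf h}\chi(\mathbf h)^2=\kappa^2G,\qquad G:=\sum_t\gamma(t)^4\ge M^{-4}. \tag{4.1}$$
This identity recovers $|\kappa|$ without inverting the filter or finding its phase.

To estimate $Q$, sort the times $0,h_1,h_2,h_3$ as $t_0\le t_1\le t_2\le t_3$, and put
$$\omega(\mathbf h)=\prod_{i=1}^3(1+t_i-t_0),\qquad H_m=\{\mathbf h:\omega(\mathbf h)\le m\}.$$
Because a square root will be taken, the truncation must adapt to the size of $\kappa$. Let
$$\widetilde\kappa=\widehat\chi^{(1)}(\mathbf 0),\qquad \widehat x=1+\sqrt N\min(|\widetilde\kappa|,1),$$
and let $\widehat m$ be the largest power of two not exceeding $\widehat x^{\,8/5}$. Define
$$\widehat Q=\sum_{\mathbf h\in H_{\widehat m}}\widehat\chi^{(1)}(\mathbf h)\widehat\chi^{(2)}(\mathbf h),\qquad \widehat G=\max\Big\{M^{-4},\sum_{|t|\le\sqrt N}\widehat\gamma^{(1)}_{XX}(t)^4\Big\},$$
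$$\widehat\kappa=\operatorname{sign}(\widetilde\kappa)\min\big\{M,(\widehat Q_+/\widehat G)^{1/2}\big\}.$$

**Theorem 4.1 (one shock).** *For every $\theta>0$, uniformly in $d$,*
$$\mathcal R_n(1,d)\asymp r_n .$$
*The lower bound already holds for Gaussian shocks. For $\theta\le1/8$ the rate is attained by $\widehat A+\widehat K$. For $\theta>1/8$ it is attained by $\widehat A+\widehat\kappa\,\widehat\gamma^{(1)}_{UV}(0)^2$, which does not depend on $\theta$, and*
$$\sup_{\mathcal P_1}E|\widehat\kappa-\kappa|\ll n^{-\min(2\theta,1/2)}. \tag{4.2}$$

So the innovation cumulant is root-$n$ estimable as soon as $c_j=O(j^{-7/8})$. The filter may be non-minimum-phase, and its spectral density may vanish or be unbounded.

**Remark 4.1.** Eight moments are necessary for the parametric rate. Suppose only a $p$th moment is bounded, $4<p<8$. Compare i.i.d. standard normal data with data in which each value is replaced, with probability $1/(4n)$, by $\pm n^{1/p}$. The total variation distance is at most $1/4$, while $\alpha^2$ changes by order $n^{4/p-1}$.

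No choice of lag window attains the rate $r_n$.

**Theorem 4.2 (lag windows).** *Let $\mu=\min(2\theta,s)$. For every estimator of the form (2.1), the maximal $L_1$ risk over the Gaussian members of $\mathcal P_1$ is $\gg n^{-\mu/(2\mu+1)}$.*

One might expect Theorem 4.1 to extend to finitely many shocks, since (3.1) then contains only finitely many cumulants. The following example shows that it does not.

**Theorem 4.3 (a hidden second shock).** *Let $\theta>0$, $d\ge1$ and $\mathbf v=\mathbf w=\mathbf e_1$. For each large $n$ there are a law $P_0\in\mathcal P_1$ with i.i.d. observations and a prior $\Pi$ on $\mathcal P_2$ with the following properties.*

1. *The total variation distance between the laws of $(\mathbf Y_1,\dots,\mathbf Y_n)$ under $P_0$ and under $\int P\,d\Pi$ tends to zero.*
2. *For $\Pi$-almost every $P$, we have $\alpha^2_{P_0}-\alpha^2_P\gg u_n(\log n)^{-7/2-\theta}$.*

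*Under $\Pi$, both shocks have one fixed law that does not depend on $n$.*

The sum and the difference of two i.i.d. non-Gaussian shocks are uncorrelated, but their squares can be correlated. In the example, the sum is observed directly, and a small multiple of the difference is added after a long random all-pass filter. The autocovariances are essentially those of white noise. The dependence between the squares is spread over many lags, where it cannot be detected, yet all of it enters $\alpha^2$.

**Theorem 4.4 (several shocks).** *For fixed $q\ge2$ and every $\theta>0$, uniformly in $d$,*
$$r_n+u_n(\log n)^{-7/2-\theta}\ \ll\ \mathcal R_n(q,d)\ \ll\ r_n+u_n .$$
*The upper bound is attained by $\widehat A+\widehat K$.*

The second shock thus costs a power of $n$ exactly when $\theta>(\sqrt{17}-3)/8\approx0.14$. Theorems 4.2 and 4.4 also show that, for $\theta<1/2$, non-random lag windows are suboptimal for every $q$.

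We have not closed the logarithmic gap in Theorem 4.4. Our examples have identical coordinates, which the class permits. We make no claim about smaller classes, such as those with $d=q\ge2$ and a uniformly nonsingular spectral density matrix.

## 5. Applications

### 5.1. Portfolio risk and change-point tests

Suppose $\alpha^2$ is bounded away from zero. The estimators above satisfy $\widehat\alpha^2/\alpha^2=1+O_P(r_n)$ on $\mathcal P_1$ and $\widehat\alpha^2/\alpha^2=1+O_P(r_n+u_n)$ on $\mathcal P_q$. Hence any limit law for a sample portfolio variance or a CUSUM statistic standardized by $\alpha$ carries over to the studentized statistic. For stationary data with eight moments, this includes the long-memory range of SvS.

Theorem 4.3 limits what can be certified about such a standard error. A confidence interval for $\alpha^2$ with coverage $1-a$ on $\mathcal P_2$ must, under the i.i.d. law $P_0$, have length $\gg u_n(\log n)^{-7/2-\theta}$ with probability at least $1-2a-o(1)$.

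### 5.2. Shrinkage estimation

The numerator of the optimal shrinkage weight in SvS is the Frobenius risk of $\widehat\Sigma_n$. It satisfies
$$\lim_{n\to\infty}nd^{-2}E\|\widehat\Sigma_n-\Sigma\|_F^2=d^{-2}\sum_{\nu,\nu'}\alpha^2(\mathbf e_\nu,\mathbf e_{\nu'}).$$
The bounds of Theorems 4.1 and 4.4 hold for this average as well. The upper bounds follow by the triangle inequality. The lower bounds follow because all coordinates coincide in our examples.

## Appendix: Proofs

### Proof of Lemma 3.1

By approximation in $L_8$ we may assume that finitely many shocks occur. Order their indices $\iota=(j,r)$ linearly. By multilinearity, the sum equals $\sum\Psi(\iota_1,\dots,\iota_p)\mathopen{:}\epsilon_{\iota_1}\cdots\epsilon_{\iota_p}\mathclose{:}$, and $\sum\Psi^2$ is the right-hand side of the lemma.

Split the sum according to the pattern of equalities and the order of the indices. Each part is a multilinear form, over strictly increasing indices, in variables $\mathopen{:}\epsilon_\iota^{\,a}\mathclose{:}$ with $1\le a\le p$. These are centered, independent for different $\iota$, and bounded in $L_{8/p}$.

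Since $8/p\ge2$, Burkholder's inequality gives $\|\sum D_\iota\|_{8/p}^2\ll\sum\|D_\iota\|_{8/p}^2$ for martingale differences $D_\iota$. Apply it to the largest index, then to the next largest, and so on. This bounds the squared norm of each part by $C\sum\Psi^2$. ∎

### Proof of Lemma 3.2

For $\emptyset\ne B\subset\{1,2,3,4\}$, let $W_B$ be the average over $k\in I_\ell$ of the Wick product of $X^i_{k+h_i}$, $i\in B$, with no shocks deleted. Lemma 3.1 gives
$$\|W_B\|_{8/|B|}^2\ll N^{-1}\sum_{|t|\le N}g(t)^{|B|}\ll\begin{cases}N^{-s},&|B|=1,\\ N^{-1},&|B|\ge2.\end{cases} \tag{A.1}$$
The same bounds hold after deletion, because the covariances are still $O(g)$.

Work with formal variables $t_i$ satisfying $t_i^2=0$. By (3.3), the empirical moment generating function equals the true one times $1+\sum_BW_B\prod_{i\in B}t_i$. Taking logarithms yields
$$\widehat\chi^{(\ell)}-\chi=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}W_B,$$
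where $\pi$ runs over the partitions of $\{1,2,3,4\}$. By Hölder's inequality and (A.1), each term with $|\pi|\ge2$ has $L_2$-norm $O(N^{-(1+s)/2})=O(N^{-\tau})$.

It remains to bound the effect of the deletion for $\ell=2$. At times beyond $5N$, the deleted part of a projection has variance $O(N^{-s})$. Replace the four factors one at a time. Each difference has one factor with covariances $O(N^{-s})$ and three with covariances $O(g)$. By Lemma 3.1, its squared norm is $O(N^{-1-s}\sum g^3)=O(N^{-2\tau})$. ∎

### Proof of Lemma 3.3

It suffices to compare
$$T=N^{-2}\sum_{k\in I_1}\sum_{l\in I_2}\sum_{|h|\le N}X^1_kX^2_{k+h}X^3_lX^4_{l+h}$$
with $\sum_h\gamma_{12}(h)\gamma_{34}(h)$ for four arbitrary projections. Expand each product by (3.3), and let $S$ denote the set of factors inside the Wick product.

Covariances across the two blocks are $O(N^{-s})$. A shock that enters a variable of the first block has coefficient $O(N^{-\tau})$ in each variable of the second. By (3.2), the third moment of any three of the four factors, and their fourth cumulant, are therefore $O(N^{-\tau}g(h))$. Note also that $N^{1-s-\tau}\le N^{1-2s}=N^{-2\theta}\ll r_n$.

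*Empty $S$.* The mean of $T$ differs from its target by
$$O\Big(\sum_{|h|>N}g(h)^2+N^{1-2s}+N^{1-s-\tau}\Big)=O(r_n).$$

*$|S|=1$ or $|S|=3$.* The terms with $|S|=1$ have norm $O(N^{1-s-\tau})$ by the triangle inequality. Those with $|S|=3$ vanish.

*$|S|=2$, across the blocks.* Here $\psi=O(N^{-1-s})$ on a square of side $3N$. By Lemma 3.1, the squared norm is $O(N^{-2-2s}N^{2(2-s)})=O(N^{-4\theta})$.

*$|S|=2$ within a block, or $|S|=4$.* Lemma 3.1 bounds the squared norms by constants times, respectively,
$$\frac1N\sum_{|h|,|h'|\le N}g(h)g(h')(g*g)(h-h')\quad\text{and}\quad\frac1{N^2}\sum_{|h|,|h'|\le N}(g*g)(h-h')^2 .$$
Both are $\ll N^{-1}\sum_{|t|\le2N}(g*g)(t)^2\ll r_n^2$. ∎

### The risk of $\widehat K$

We show that, for all $q$ and $\theta$,
$$\|\widehat K-K\|_2\ll u_n. \tag{A.2}$$
Let $m=\lfloor N^{1/(2s+1)}\rfloor\le\sqrt N$. By (A), the cumulant at lag $h$ is $O((1+|h|)^{-2\tau})$. The omitted lags therefore contribute $O(m^{-s})$.

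For the stochastic error, apply Section 3.2 with $\min(\theta,3/10)$ in place of $\theta$. The remainders in Lemma 3.2 sum to $O(mN^{-3/4})=O(\sqrt{m/N})$ in $L_2$. By Lemma 3.1, the sum of the Wick averages has squared norm
$$\ll N^{-1}\sum_{|h|,|h'|\le m}\sum_tg(t)^2g(t+h-h')^2\ll m/N .$$
Since $m^{-s}+\sqrt{m/N}\ll u_n$, this proves (A.2).

### Proof of Theorem 4.1: upper bound

If $\theta\le1/8$, then $u_n\le n^{-2\theta}\ll r_n$, and Lemma 3.3 and (A.2) suffice.

For $\theta>1/8$ it is enough to prove (4.2). Indeed, $|\widehat\kappa|\le M$ and $\|\widehat\gamma^{(1)}_{UV}(0)-\gamma_{UV}(0)\|_4\ll N^{-1/2}$ by (A.1), and Lemma 3.3 handles $A$. We may assume $1/8<\theta\le3/10$. Below, $m$ ranges over the powers of two up to $(1+\sqrt N)^{8/5}$, so that all lags in $H_m$ have modulus at most $N$.

*Step 1: the cumulants.* Let $x\le y\le z$ be the three factors of $\omega(\mathbf h)$. By (A), (3.2) and $x\le\omega^{1/3}$,
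$$|\chi(\mathbf h)|\ll|\kappa|x^{-s}(yz)^{-\tau}=|\kappa|x^{1-\tau}\omega^{-\tau}\le|\kappa|\,\omega^{-b},\qquad b=\frac{2+2\theta}3\in\Big(\frac34,1\Big). \tag{A.3}$$
Counting triples with $xyz\le m$ gives $|H_m|\ll m\log^2(2m)$.

Put $\Delta^{(\ell)}=\widehat\chi^{(\ell)}-\chi$. Then
$$\widehat Q-Q=-\sum_{\mathbf h\notin H_{\widehat m}}\chi(\mathbf h)^2+L_{\widehat m}+S_{\widehat m},$$
where
$$L_m=\sum_{H_m}\chi\,(\Delta^{(1)}+\Delta^{(2)}),\qquad S_m=\sum_{H_m}\Delta^{(1)}\Delta^{(2)}.$$

*Step 2: the covariance of the errors.* By Lemma 3.1, the covariance matrix of $(W^{(\ell)}(\mathbf h))_{\mathbf h\in H_m}$ is bounded, in the positive semidefinite order, by a matrix $\mathbf V^{(\ell)}$ with
$$|\mathbf V^{(\ell)}(\mathbf h,\mathbf h')|\ll N^{-1}R(\mathbf h-\mathbf h'),\qquad R(\mathbf h)=\sum_tg(t)\prod_{i=1}^3g(t+h_i).$$
Since $\theta>1/8$, we have $\|R\|_{\ell_2}^2=\sum_t(g*g)(t)^4<\infty$. Young's convolution inequality now gives, for non-random $\phi$,
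$$\Big\|\sum_{H_m}\phi\,W^{(\ell)}\Big\|_2\ll N^{-1/2}\|\phi\|_{\ell_{4/3}}. \tag{A.4}$$
Since $W^{(1)}$ and $W^{(2)}$ are centered and independent, we also have
$$E\Big(\sum_{H_m}W^{(1)}W^{(2)}\Big)^2\le\operatorname{tr}(\mathbf V^{(1)}\mathbf V^{(2)})\ll N^{-2}|H_m|. \tag{A.5}$$

*Step 3: the linear term.* On the shell $H_m\setminus H_{m/2}$, the $\ell_{4/3}$-norm of $\chi$ is $\ll|\kappa|m^{3/4-b}\log^2(2m)$. This is summable over $m$. On the largest $H_m$, the $\ell_1$-norm of $\chi$ is $\ll|\kappa|m^{1/4}\ll|\kappa|N^{1/5}$. Apply (A.4) on each shell, and Lemma 3.2 to the remainders, to obtain
$$E\max_m|L_m|\ll|\kappa|(N^{-1/2}+N^{1/5-\tau})\ll|\kappa|N^{-1/2}. \tag{A.6}$$

*Step 4: the quadratic term.* By Lemma 3.2, for each $\mathbf h$,
$$\|\Delta^{(1)}\Delta^{(2)}-W^{(1)}W^{(2)}\|_1\ll N^{-1-s/2}.$$
As $s>5/8$ and $m\ll N^{4/5}$, we have $N^{-s/2}\ll m^{-25/64}$. Together with (A.5), this gives
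$$E|S_m|\ll N^{-1}m^{39/64}\log^2(2m).$$
Hence $\Xi=N\sum_mm^{-5/8}|S_m|$ satisfies $E\Xi\ll1$, and
$$|S_{\widehat m}|\le\Xi\,\widehat x/N. \tag{A.7}$$

*Step 5: the pilot and the bias.* By (A) and (B), a bounded number of coefficients carries half the variance of $X$. Hence $\sum c_j^4\asymp1$, so $\chi(\mathbf 0)$ has the sign and the order of $\kappa$.

Put $\Xi_0=1+\sqrt N|\widetilde\kappa-\chi(\mathbf 0)|$. Then $E\Xi_0\ll1$ by Lemma 3.2, and
$$\widehat x\ll\sqrt N|\kappa|+\Xi_0,\qquad 1+\sqrt N|\kappa|\ll\widehat x\,\Xi_0. \tag{A.8}$$
Let $\beta=\min(4\theta,1)$. One checks that $\frac85(2b-1)=\frac8{15}(1+4\theta)>\beta$. By (A.3) and (A.8),
$$\sum_{\mathbf h\notin H_{\widehat m}}\chi(\mathbf h)^2\ll\kappa^2\,\widehat m^{1-2b}\log^2(2\widehat m)\ll\kappa^2\,\widehat x^{-\beta}\ll|\kappa|N^{-\beta/2}\,\Xi_0. \tag{A.9}$$

*Step 6: conclusion.* By (4.1) and (A.6)–(A.9), there is $\Xi_1\ge0$ with $E\Xi_1\ll1$ such that
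$$|\widehat Q_+-Q|\le\sqrt Q\,N^{-\beta/2}\,\Xi_1+CN^{-1}\,\Xi\,\Xi_0 .$$
For nonnegative numbers, $|y-z^2|\le za+a'$ implies $|\sqrt y-z|\le a+\sqrt{a'}$. Since $E\sqrt{\Xi\,\Xi_0}\ll1$, it follows that
$$E\big|\widehat Q_+^{1/2}-|\kappa|\sqrt G\big|\ll N^{-\beta/2}.$$

Next let $e_t=\widehat\gamma^{(1)}_{XX}(t)-\gamma(t)$. Then $\|e_t\|_4\ll N^{-1/2}$ by (A.1), so
$$E|\widehat G-G|\ll\sum_{|t|\le\sqrt N}\big(g(t)^3E|e_t|+Ee_t^4\big)+\sum_{|t|>\sqrt N}g(t)^4\ll N^{-1/2}.$$
Both $G$ and $\widehat G$ are at least $M^{-4}$, and $|\kappa|\le M$. Thus the estimate of $|\kappa|$ has risk $O(N^{-\beta/2})$.

Finally, if $\widetilde\kappa$ does not have the sign of $\kappa$, then $|\kappa|\ll N^{-1/2}\Xi_0$. A sign error therefore adds only $O(N^{-1/2})$ to the risk. This proves (4.2). ∎

### Proof of Theorem 4.1: lower bound

In all lower bounds, every coordinate equals one scalar process $X$, and $\mathbf v=\mathbf w=\mathbf e_1$. We use Le Cam's bound: if a law and a mixture of laws are within total variation distance $1/2$, and their parameter values are separated by $\Delta$, then the minimax $L_1$ risk is at least $\Delta/8$.

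For $\theta>1/4$, compare i.i.d. normal samples with variances $1$ and $1+\eta n^{-1/2}$, where $\eta$ is a small constant.

For $\theta\le1/4$, take Gaussian shocks and put
$$c_j=(1+j)^{-\tau}\quad(0\le j\le n),\qquad p_j=\frac{\eta\,j^{-2\theta}}{nr_n}\quad(1\le j\le n),$$
with all other entries zero. Compare the filters $c$ and $\tilde c=c+c*p$. We have $\|p\|_{\ell_2}^2=\eta^2/n$ and $\|p\|_{\ell_1}\le\eta$. Since $r_n\ge n^{-2\theta}$, for $1\le j\le2n$ we get
$$(c*p)_j\ll\eta\,(j/n)^{1-2\theta}j^{-\tau}.$$
Both filters therefore satisfy (A) if $\eta$ is small.

The two samples are the same linear function of $2n$ consecutive values of $\epsilon$ and of $\epsilon+p*\epsilon$, respectively. The covariance matrix of the latter values is $I+\mathbf D$, where $\mathbf D$ is Toeplitz with symbol $|1+\widehat p|^2-1$. Hence $\|\mathbf D\|_{op}\le3\eta$ and $\|\mathbf D\|_F^2\le18\eta^2$. The Kullback–Leibler divergence is thus $O(\eta^2)$, and Pinsker's inequality applies.

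All coefficients are nonnegative, so $\tilde\gamma\ge\gamma+\gamma*p$. Also $\gamma(h)\gg g(h)$ for $|h|\le n/2$, which gives $(\gamma*\gamma)(j)\gg j^{-2\theta}$ for $1\le j\le n/2$. Therefore
$$\tilde\alpha^2-\alpha^2=2\sum_h(\tilde\gamma(h)^2-\gamma(h)^2)\ge4\sum_jp_j(\gamma*\gamma)(j)\gg\eta\,r_n .\qquad∎$$

### Proof of Theorem 4.2

Let $\mathcal R$ be the maximal risk. Since $\mathbf B\mathbf 1=0$, the estimator equals $T=\xi'\mathbf B\xi$, where $\xi_k=X_k^2-EX_k^2$.

For i.i.d. standard normal $X_k$, we have $\alpha^2=2$, $ET=2\operatorname{tr}\mathbf B$ and $\operatorname{Var}T\gg\|\mathbf B\|_F^2$. On Gaussian polynomials of degree four, the $L_1$- and $L_2$-norms are equivalent, by hypercontractivity. Hence
$$|\operatorname{tr}\mathbf B-1|+\|\mathbf B\|_F\ll\mathcal R .$$

Now take Gaussian shocks and $X_k=\epsilon_k+(3m)^{-\tau}\sum_{j=m+1}^{2m}\epsilon_{k-j}$. For $h\ne0$,
$$\gamma(h)=(3m)^{-\tau}\mathbf 1(m<|h|\le2m)+(3m)^{-2\tau}(m-|h|)_+ .$$
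The autocovariances $\Gamma(h)=2\gamma(h)^2$ of $\xi$ therefore satisfy
$$\sum_{h\ne0}\Gamma(h)\asymp m^{-\mu},\qquad\sum_{h\ne0}\Gamma(h)^2\ll m^{-1-2\mu}.$$
The bias is
$$ET-\alpha^2=\Gamma(0)(\operatorname{tr}\mathbf B-1)+\sum_{k\ne l}B_{kl}\Gamma(k-l)-\sum_{h\ne0}\Gamma(h),$$
and its modulus is at most $\mathcal R$. By the Cauchy–Schwarz inequality,
$$m^{-\mu}\ll\mathcal R\,(1+n^{1/2}m^{-1/2-\mu}).$$
Choose $m=\lceil n^{1/(2\mu+1)}\rceil$. ∎

### Proof of Theorem 4.3

Put
$$m=\lceil n^{1/(2s+1)}\rceil,\qquad L=\lceil C_0m\log m\rceil,\qquad\delta=\eta\,m^{-s/2}(\log m)^{-1-\tau}.$$
The constant $C_0$ is large, and then $\eta$ is small, both depending only on $\theta$. We use Gaussian concentration: a $\Lambda$-Lipschitz function $F$ of a standard normal vector satisfies $P(|F-EF|>y)\le2e^{-y^2/(2\Lambda^2)}$.

*Step 1: a random all-pass filter.* Let $z_1,\dots,z_m$ be independent standard normal variables, let $\lambda^2=4\log m$, and define
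$$\phi(x)=\lambda\sqrt{2/m}\sum_{j=1}^mz_j\sin jx,\qquad e^{i\phi(x)}=\sum_{j\in\mathbb Z}f_je^{ijx}.$$
The $f_j$ are real because $\phi$ is odd. Since $|\sum_{j\le m}\cos2jx|\le1/|\sin x|$, the variance of $\phi(x)$ is at least $\lambda^2/2$ when $|\sin x|\ge2/m$. Thus
$$|Ee^{i\phi(x)}|\le1/m\qquad\text{if }|\sin x|\ge2/m. \tag{A.10}$$
It follows that $|Ef_j|\ll1/m$. By Parseval's identity, each $f_j$ is $\lambda/\sqrt m$-Lipschitz in $z$. A union bound shows that, with probability tending to one,
$$\max_{|j|\le m^2}|f_j|\le6\,m^{-1/2}\log m. \tag{A.11}$$

The variance of $\phi(x)$ is at most $8\log m$. A union bound over $8m$ equispaced points, together with Bernstein's inequality for trigonometric polynomials, gives $\|\phi\|_\infty\le10\log m$ with probability tending to one. On that event,
$$|\phi(x\pm i/m)|\le e\|\phi\|_\infty\le28\log m .$$
Shifting the contour in the integral for $f_j$ gives $|f_j|\le m^{28}e^{-|j|/m}$. For $C_0$ large, therefore,
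$$\sum_{|j|\ge L}|f_j|\le n^{-2}. \tag{A.12}$$

Let $\mathcal G$ be the event that (A.11) and (A.12) hold, so that $P(\mathcal G)\to1$. The prior is the law of $z$ given $\mathcal G$. Put $a_j=f_{j-L}$ for $0<j<2L$, and $a_j=0$ otherwise. On $\mathcal G$, for $\eta$ small,
$$\delta|a_j|\le(1+j)^{-\tau},\qquad\sup_x\big||\widehat a(x)|-1\big|\le n^{-2}.$$

*Step 2: the hypotheses.* Let $Z_{k,r}$ be standard normal variables and $\sigma_{k,r}$ fair signs, all independent. The shocks
$$\epsilon_{k,r}=(Z_{k,r}+\sigma_{k,r})/\sqrt2,\qquad r=1,2,$$
have fourth cumulant $-1/2$ and eighth moment at most $105$. Put
$$S_k=(\epsilon_{k,1}+\epsilon_{k,2})/\sqrt2,\qquad D_k=(\epsilon_{k,1}-\epsilon_{k,2})/\sqrt2,$$
and consider
$$P_0:\ X_k=S_k+\delta Z_{k,3},\qquad\qquad P_a:\ X_k=S_k+\delta\sum_ja_jD_{k-j}.$$
The first sequence is i.i.d. and belongs to $\mathcal P_1$. The second belongs to $\mathcal P_2$.

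Under $P_a$, the spectral density is proportional to $1+\delta^2|\widehat a|^2$, and each shock has a filter of squared norm $(1+\delta^2\|a\|_{\ell_2}^2)/2$. By (3.1),
$$\alpha^2_{P_0}=2(1+\delta^2)^2-\tfrac14,\qquad\alpha^2_{P_a}=2(1+\delta^2)^2-\tfrac14(1+\delta^2)^2+O(n^{-2}).$$
The difference is at least $\delta^2/3\asymp u_n(\log n)^{-7/2-\theta}$. This proves the second assertion.

*Step 3: passing to a circle.* Identify the times $1-2L,\dots,n$ with the residues modulo $\bar n=n+2L$. Define a circulant matrix $O$ by
$$(OD)_k=\sum_{j\in\mathbb Z}f_{j-L}D_{k-j},$$
with indices taken modulo $\bar n$. Its eigenvalues are $e^{iLx+i\phi(x)}$, for $x\in2\pi\mathbb Z/\bar n$. Hence $O$ is orthogonal.

Let $\bar X=S+\delta OD$. By (A.12), $\|X_k-\bar X_k\|_2\le n^{-2}$ for $1\le k\le n$. Both $X$ and $\bar X$ contain the additive noise $(Z_{k,1}+Z_{k,2})/2$, which is independent of all their other terms. Conditioning on those terms shows that the laws of $(X_k)_{k\le n}$ and $(\bar X_k)_{k\le n}$, with $k\ge1$, are within total variation distance $O(n^{-3/2})$. So we may work with the whole vector $\bar X$.

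Put
$$T_k=(\sigma_{k,1}+\sigma_{k,2})/2,\qquad J_k=(\sigma_{k,1}-\sigma_{k,2})/\sqrt2 .$$
Then $J_k^2=1+\zeta_k$, where the $\zeta_k=1-2T_k^2$ are independent fair signs. Given $T$, the signs of the nonzero $J_k$ are independent and fair.

We reveal $T$, which can only increase the total variation distance. Subtract it and divide by $\sqrt{(1+\delta^2)/2}$. Because $O$ is orthogonal, it remains to compare
$$(T,\ \sqrt{1+t^2}\,Z)\qquad\text{and}\qquad(T,\ Z+tOJ),\qquad t^2=\frac{\delta^2}{1+\delta^2}.$$
Here $Z$ is standard normal in $\mathbb R^{\bar n}$ and independent of $(T,J,O)$.

*Step 4: the second moment.* Let $\mathcal L$ be the likelihood ratio of the second law, averaged over the prior, with respect to the first. For centered normal densities $\varphi_v$ of variance $v$, completing the square gives
$$\int\frac{\varphi_1(y-x)\varphi_1(y-\tilde x)}{\varphi_{1+t^2}(y)}\,dy=\frac{1+t^2}{\sqrt{1+2t^2}}\exp\Big\{\frac{(1+t^2)x\tilde x-\frac12t^2(x^2+\tilde x^2)}{1+2t^2}\Big\}.$$
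Let $\tilde O$ be an independent copy of $O$, and let $\tilde J$ be a conditionally independent copy of $J$ given $T$. Put
$$\Omega=O'\tilde O,\qquad\rho=\frac{t^2(1+t^2)}{1+2t^2}.$$
Taylor expansion shows that
$$\log\frac{1+t^2}{\sqrt{1+2t^2}}=\frac{\rho^2}2+O(t^8),\qquad\frac{t^4}{1+2t^2}=\rho^2+O(t^8).$$
Since $|OJ|^2=|\tilde O\tilde J|^2=\bar n+\sum\zeta_k$, we obtain
$$E_0\mathcal L^2\le e^{C\bar nt^8}\,E\exp\Big\{\rho J'\Omega\tilde J-\frac{\rho^2}2\Big(\bar n+2\sum_k\zeta_k\Big)\Big\}. \tag{A.13}$$

For independent vectors $\sigma,\tilde\sigma$ of fair signs and a matrix $F$ with $\|F\|_{op}\le1/2$, two applications of $\cosh y\le e^{y^2/2}$ give
$$Ee^{\sigma'F\tilde\sigma}\le\det(I-FF')^{-1/2}\le\exp\big\{\tfrac12\|F\|_F^2+\bar n\|F\|_{op}^4\big\}. \tag{A.14}$$
Apply this, given $T$ and $\Omega$, with $F_{kl}=\rho|J_k|\Omega_{kl}|J_l|$. We have $\|F\|_{op}\le2\rho$. The matrix $(\Omega_{kl}^2)$ is doubly stochastic, so
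$$\|F\|_F^2=\rho^2\Big(\bar n+2\sum_k\zeta_k+\sum_{k,l}\Omega_{kl}^2\zeta_k\zeta_l\Big).$$
The first two terms cancel exactly against those in (A.13). Hence
$$E_0\mathcal L^2\le e^{C\bar nt^8}\,E\exp\Big\{\frac{\rho^2}2\sum_{k,l}\Omega_{kl}^2\zeta_k\zeta_l\Big\}.$$

Let $\mathbf H$ be the off-diagonal part of $(\Omega_{kl}^2)$. It has operator norm at most one and $\|\mathbf H\|_F^2\le\bar n$. The decoupling inequality (Vershynin, 2018, Theorem 6.1.1) states that $E\Phi(\zeta'\mathbf H\zeta)\le E\Phi(4\zeta'\mathbf H\tilde\zeta)$ for convex $\Phi$ and an independent copy $\tilde\zeta$. By (A.14), the off-diagonal terms thus contribute at most $e^{C\bar nt^8}$. Since $\Omega$ is circulant,
$$E_0\mathcal L^2\le e^{C\bar nt^8}\,E\exp\big\{\tfrac12\bar n\rho^2\Omega_{11}^2\big\},\qquad\Omega_{11}=\frac1{\bar n}\sum_xe^{i\tilde\phi(x)-i\phi(x)}, \tag{A.15}$$
where $x$ runs over the $\bar n$ Fourier frequencies.

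*Step 5: the overlap of two filters.* Removing the conditioning on $\mathcal G$ costs a factor $P(\mathcal G)^{-2}\to1$ in (A.15). Without conditioning, (A.10) gives $|E\Omega_{11}|\ll1/m$.

Because $\bar n>2m$, the functions $\sin jx$, $1\le j\le m$, are orthogonal on the Fourier frequencies. Hence $\Omega_{11}$ is a $\lambda\sqrt{2/m}$-Lipschitz function of $(z,\tilde z)$. By concentration, the expectation in (A.15) tends to one if $\bar n\rho^2\log m/m\to0$.

Since $\bar n\ll m^{2s+1}$ and $\rho\le t^2\le\delta^2$, we have
$$\frac{\bar n\rho^2\log m}m\ll(\log m)^{-3-4\tau}\to0,\qquad\bar nt^8\ll m^{1-2s}=m^{-2\theta}\to0 .$$
Thus $E_0\mathcal L^2\to1$, and the total variation distance tends to zero. ∎

### Proof of Theorem 4.4

The upper bound follows from Lemma 3.3 and (A.2). Since $\mathcal P_1\subset\mathcal P_2\subset\mathcal P_q$, the lower bound follows from Theorem 4.1, and from Theorem 4.3 with Le Cam's bound. ∎
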